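# An Elementary Stability Proof for Quasi-Static Path Following of a Quadrotor under Rotor Failure

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Al Lawati and Akhtar on quasi-static feedback (QSF) control of a quadrotor with one failed rotor. Along solutions in the regular domain of the controller, the path-following manifold is forward invariant and locally exponentially stable. Suppose also that a solution keeps away from the singularities and that the derivatives of the output map are bounded along it. Then a locally bounded tangential input keeps the internal state and its derivative bounded on bounded time intervals. They are bounded for all time if the tangential input and the path speed are bounded. The original statement has no speed condition, and an example shows that the all-time bound fails if this condition is dropped. The proof reads the thrust axis off Newton's law and reduces the spin to one stable scalar linear equation. It uses no determinant formula, no input-to-state stability theorem, and no bound on the torque.

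## I. Introduction

A quadrotor unmanned aerial vehicle (UAV) that loses a rotor can still steer its position, but it must let its body spin. A safety guarantee for such a vehicle therefore has two parts: the UAV should stay on its path, and the spin should stay bounded. Al Lawati and Akhtar [1, Theorem 1] state both for a QSF law.

The spin has been analyzed in several ways. Freddi et al. [2] drive the vehicle into a steady rotation, and Sun et al. [3] show that yaw damping stabilizes the equilibrium of their zero dynamics. In path following, the line of work that begins with [4] bounds the body rates in terms of the inputs; see also [5, Lemma 3]. The proof in [1] follows this route. It uses the determinants of a decoupling matrix and of a $12\times12$ Jacobian, an input-to-state stability lemma drawn from two cited results, and a torque bound attributed to continuity. The feedback torque depends on the spin, however, so the last step presupposes a bound on the spin. A sequel on slung payloads [6, Lemma 2 and Theorem 3] proves the lemma by an energy estimate and takes bounded torque as a hypothesis.

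In this work, we never estimate the torque. The outputs determine the position, and Newton's law then determines the thrust axis and two of the three body rates. This is the familiar differential-flatness computation [7], [8], noted for a three-rotor vehicle in [9]. One of its identities shows that the only gyroscopic term containing the third rate is a time derivative, up to a bounded error. Absorbing that derivative leaves a stable linear equation. We are not aware of an earlier use of the identity for this purpose. The controller, the coordinates, and the linear transverse estimate are those of [1]. Our contributions are:

1. One explicit inversion that replaces both determinants (Lemma 1).
2. A scalar equation that bounds the spin in terms of the thrust and the motion of its axis (Lemma 2). Together, the two lemmas give the theorem of [1] with its locality conditions written out (Theorem 1).
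3. An example showing that the all-time boundedness claim is false if the tangential input alone is restricted (Section VI-B).

Sections II–IV fix the model, the problem, and the controller. Section V contains the proof, Section VI gives two examples, and Section VII concludes.

*Notation.* We write $\mathrm{col}(\cdot)$ for a column vector, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $e_1,e_2,e_3$ for the standard basis of $\mathbb R^3$. The Jacobian of $h$ is $\mathrm dh$, and $y^{(j)}$ is the $j$th time derivative of $y$. Angles are taken modulo $2\pi$. Solutions are locally absolutely continuous, and relations involving the inputs hold almost everywhere.

## II. Modeling

We use the model of [1]. The UAV has position $p$, velocity $v$, attitude $R=[b_1\ b_2\ b_3]\in\mathrm{SO}(3)$, and body angular velocity $\Omega$. Its mass $m$, inertia $J=\mathrm{diag}(J_1,J_2,J_3)$, and damping coefficient $k_\Omega$ are positive. With thrust $u_t$ and torque $\tau$,

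$$\dot p=v,\qquad m\dot v=mge_3-u_tb_3, \tag{1a}$$

$$\dot b_1=\Omega_3b_2-\Omega_2b_3,\qquad \dot b_2=\Omega_1b_3-\Omega_3b_1,\qquad \dot b_3=\Omega_2b_1-\Omega_1b_2, \tag{1b}$$

$$J\dot\Omega=\tau-\Omega\times J\Omega-k_\Omega J\Omega. \tag{1c}$$

The state is $x=\mathrm{col}(p,v,\eta,\Omega)$, where $\eta=\mathrm{col}(\theta,\phi,\psi)$ collects the 2-1-3 Euler angles of $R$. These are local coordinates where $\cos\phi\ne0$, and

$$b_3=\mathrm{col}(\sin\theta\cos\phi,\,-\sin\phi,\,\cos\theta\cos\phi),\qquad \dot\psi=\Omega_3+(\Omega_1\sin\psi+\Omega_2\cos\psi)\tan\phi. \tag{2}$$

### A. UAV Rotor Failure Model

The loss of a rotor imposes the constraint

$$\tau_1+c_2\tau_3=c_1u_t \tag{3}$$

with constants $c_1,c_2>0$, which leaves $u_t,\tau_2,\tau_3$ as inputs. The internal state is

$$\xi=\mathrm{col}(\xi_1,\xi_2):=\mathrm{col}(\psi,\ J_1\Omega_1+c_2J_3\Omega_3)\in\mathbb S^1\times\mathbb R. \tag{4}$$

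Put $\delta:=J_3-J_2$. Adding $c_2$ times the third row of (1c) to the first shows that (3) is equivalent to

$$\dot\xi_2+k_\Omega\xi_2=c_1u_t+c_2(J_1-J_2)\Omega_1\Omega_2-\delta\,\Omega_2\Omega_3. \tag{5}$$

## III. Problem Formulation

The path is $\mathcal C=\{p:h_1(p)=h_2(p)=0\}$, which need not be closed or bounded, and $h_3$ is a coordinate along it. The map $h=\mathrm{col}(h_1,h_2,h_3)$ is smooth, with $\det\mathrm dh\ne0$, on an open neighborhood $\mathcal N_{\mathcal C}$ of the path. On a closed path, $h_3$ is taken modulo its period. The output is $y=h(p)$, and we call $\dot y_3$ the path speed.

As in [1], we consider solutions $x:[0,T)\to\mathcal X$, with $T\le\infty$, that evolve in the regular domain

$$\mathcal X:=\{x:\ p\in\mathcal N_{\mathcal C},\ \langle\nabla h_2,b_3\rangle\ne0,\ u_t(x)\ne0,\ \cos\phi\ne0\},$$

where $u_t(x)$ is the thrust law (6) below. Invariance and stability refer to such solutions. The following assumption is used only for the internal state.

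**Assumption 1.** Along the solution,

- **A1** $u_t$, $\cos\phi$, and $\det\mathrm dh(p)$ are bounded away from zero, and
- **A2** the partial derivatives of $h$ of orders one to four are bounded.

Condition A1 is also imposed in the proof in [1]. Condition A2 is automatic when $p$ stays in a compact subset of $\mathcal N_{\mathcal C}$. Neither condition involves $\Omega$ or $\tau$.

**Problem 1.** Show that the QSF of [1] achieves exponential convergence to the path (**G1**), invariance of the motions on it (**G2**), an assignable motion along it (**G3**), and bounded yaw motion (**G4**).

## IV. Solution Using a QSF

We recall the controller of [1]. Let $(A_{cn},B_{cn})$ describe a chain of $n$ integrators, and choose gains for which $A_{c4}-B_{c4}K_1$ and $A_{c2}-B_{c2}K_2$ are Hurwitz.

Let $z^2:=\mathrm{col}(y_2,\dot y_2)$, and let $H_2$ be the Hessian of $h_2$. By (1a), the unique thrust that gives $\ddot y_2=-K_2z^2$ is

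$$u_t(x)=m\,\frac{v^\top H_2v+\langle\nabla h_2,ge_3\rangle+K_2z^2}{\langle\nabla h_2,b_3\rangle}. \tag{6}$$

Under this thrust,

$$\dot z^2=(A_{c2}-B_{c2}K_2)z^2, \tag{7}$$

so every derivative of $y_2$ is a linear function of $z^2$. Moreover, $\ddot p$ is a function of $(p,v,\eta)$, so $p^{(3)}$ is a function of $x$. Hence

$$z^1:=\mathrm{col}(y_1,\dot y_1,\ddot y_1,y_1^{(3)}),\qquad z^\perp:=\mathrm{col}(z^1,z^2),\qquad z^\parallel:=\mathrm{col}(y_3,\dot y_3,\ddot y_3,y_3^{(3)})$$

are smooth functions on $\mathcal X$. One more derivative brings in the torques affinely:

$$\mathrm{col}(y_1^{(4)},y_3^{(4)})=\tilde A(x)\,\mathrm{col}(\tau_2,\tau_3)+\tilde\beta(x). \tag{8}$$

Lemma 1 below shows that the $2\times2$ matrix $\tilde A$ is invertible. The QSF consists of (6) and

$$\mathrm{col}(\tau_2,\tau_3)=\tilde A^{-1}\big(\mathrm{col}(-K_1z^1,\ \nu_3)-\tilde\beta\big), \tag{9}$$

where $\nu_3$ is the tangential input. In closed loop,

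$$\dot z^\perp=\mathrm{diag}(A_{c4}-B_{c4}K_1,\ A_{c2}-B_{c2}K_2)\,z^\perp,\qquad y_3^{(4)}=\nu_3. \tag{10}$$

We call $\nu_3$ *locally bounded* if it is bounded on every bounded subinterval of $[0,T)$.

**Remark 1.** To track a speed $v_d(t)$, [1] uses $\nu_3=v_d^{(3)}-K_3e_v$, where $e_v=\mathrm{col}(\dot y_3-v_d,\ \ddot y_3-\dot v_d,\ y_3^{(3)}-\ddot v_d)$ and $A_{c3}-B_{c3}K_3$ is Hurwitz. Then $e_v$ decays exponentially. Both $\nu_3$ and $\dot y_3$ are therefore bounded whenever $v_d,\dots,v_d^{(3)}$ are.

## V. Stability Analysis

Define the path-following manifold and the coordinate map by

$$\mathcal X^*:=\{x\in\mathcal X:z^\perp=0\},\qquad \sigma(x):=(z^\perp,z^\parallel,\xi).$$

The proof uses three relations. The chain rule gives

$$y^{(j)}=\mathrm dh(p)\,p^{(j)}+P_j,\qquad j=1,\dots,4, \tag{11}$$

where $P_1=0$ and $P_j$ is a polynomial in $\dot p,\dots,p^{(j-1)}$ and the partial derivatives of $h$ of orders two to $j$. Newton's law (1a) gives

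$$F:=m(ge_3-\ddot p)=u_tb_3,\qquad |u_t|=\|F\|,\qquad b_3=\pm F/\|F\|, \tag{12}$$

with a sign that is locally constant on $\mathcal X$. Finally, (1b) gives

$$\Omega_1=-\langle\dot b_3,b_2\rangle,\qquad \Omega_2=\langle\dot b_3,b_1\rangle. \tag{13}$$

**Lemma 1.** *On $\mathcal X$, the map $\sigma$ is a local diffeomorphism and $\tilde A$ is invertible.*

*Proof.* We recover $x$ from $\sigma(x)$, locally and smoothly. By (7), the pair $(z^\perp,z^\parallel)$ gives $y,\dots,y^{(3)}$. Inverting $h$ and (11) gives $p,\dots,p^{(3)}$, and then (12) gives $b_3$ and $\dot b_3$. Since $\cos\phi\neq0$, the vector $b_3$ gives $\theta$ and $\phi$, and $\xi_1=\psi$ completes $R$. Now (13) gives $\Omega_1,\Omega_2$, and $\xi_2$ gives $\Omega_3$. Thus $\sigma$ has a smooth local left inverse, so the square matrix $\mathrm d\sigma$ is invertible.

The pair $(\tau_2,\tau_3)$ enters $\dot x$ injectively, and hence enters $\dot\sigma=\mathrm d\sigma\,\dot x$ injectively. By (2), (5), (7), and (8), it enters $\dot\sigma$ only through $\tilde A\,\mathrm{col}(\tau_2,\tau_3)$. So $\tilde A$ is invertible. ∎

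**Lemma 2.** *If $u_t$, $\dot b_3$, and $\ddot b_3$ are bounded along a solution of (1), (3) on $[0,T)$, then so is $\Omega$.*

*Proof.* By (13), $\Omega_1$ and $\Omega_2$ are bounded. Differentiating the first equation of (13) and using (1b) gives

$$\Omega_2\Omega_3=\dot\Omega_1+\langle\ddot b_3,b_2\rangle. \tag{14}$$

Substitute this into (5) and set $\mu:=\xi_2+\delta\Omega_1$. Then

$$\dot\mu+k_\Omega\mu=c_1u_t+c_2(J_1-J_2)\Omega_1\Omega_2+\delta\big(k_\Omega\Omega_1-\langle\ddot b_3,b_2\rangle\big)=:w. \tag{15}$$

The signal $w$ is bounded, so $|\mu(t)|\le e^{-k_\Omega t}|\mu(0)|+\sup|w|/k_\Omega$. Hence $c_2J_3\Omega_3=\mu-(J_1+\delta)\Omega_1$ is bounded. ∎

Since $\mathcal X^*$ is not compact, we specify where Euclidean estimates hold. Call $\mathcal S\subset\mathcal X$ *uniform*, with constants $\varepsilon>0$ and $L\ge1$, if its $\varepsilon$-neighborhood lies in $\mathcal X$ and $\|\mathrm d\sigma\|,\|(\mathrm d\sigma)^{-1}\|\le L$ there. By Lemma 1, every compact subset of $\mathcal X$ is uniform. Let $d(x)$ be the distance from $x$ to $\mathcal X^*$.

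**Theorem 1.** *There are $M\ge1$ and $\lambda>0$, depending only on $K_1$ and $K_2$, such that every solution $x:[0,T)\to\mathcal X$ of (1), (3) under the QSF (6), (9) has the following properties.*

*(a) $\|z^\perp(t)\|\le Me^{-\lambda t}\|z^\perp(0)\|$. In particular, $\mathcal X^*$ is forward invariant.*

*(b) If the solution stays in a uniform set and $d(x(0))<\varepsilon/(ML^2)$, then $d(x(t))\le ML^2e^{-\lambda t}d(x(0))$. That is, $\mathcal X^*$ is also locally exponentially stable in the original coordinates.*

*(c) Let Assumption 1 hold. If $\nu_3$ is locally bounded, then $\xi$, $\dot\xi$, and $\Omega$ are bounded on every bounded subinterval of $[0,T)$. If $\nu_3$ and $\dot y_3$ are bounded, then $\xi$, $\dot\xi$, and $\Omega$ are bounded on all of $[0,T)$.*

*Proof.* (a) The matrix in (10) is Hurwitz.

(b) The mean value inequality gives $\|z^\perp(0)\|\le L\,d(x(0))$. By (a),

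$$L\|z^\perp(t)\|\le ML^2e^{-\lambda t}d(x(0))<\varepsilon.$$

Fix $t$, and follow the vector field $-(\mathrm d\sigma)^{-1}\mathrm{col}(z^\perp(t),0,0)$ from $x(t)$ for unit time. The speed is at most $L\|z^\perp(t)\|$, so the curve stays in the $\varepsilon$-neighborhood. Its transverse coordinate decreases linearly to zero. Hence $d(x(t))\le L\|z^\perp(t)\|$.

(c) After restricting the solution if necessary, $y_3^{(4)}=\nu_3$ is bounded, and either $T<\infty$ or $\dot y_3$ is bounded. If $T<\infty$, integration bounds $\dot y_3,\ddot y_3,y_3^{(3)}$. If $T=\infty$, Taylor's formula for $\dot y_3(t+1)$ and $\dot y_3(t+2)$ bounds $\ddot y_3+\tfrac12y_3^{(3)}$ and $\ddot y_3+y_3^{(3)}$, with the same conclusion. Together with (a) and (10), this bounds $\dot y,\dots,y^{(4)}$.

By Assumption 1, $(\mathrm dh)^{-1}$ is bounded, so (11) bounds $\dot p,\dots,p^{(4)}$ in turn. Thus $F,\dot F,\ddot F$ are bounded, while $\|F\|$ is bounded away from zero by A1. By (12), $u_t,\dot b_3,\ddot b_3$ are bounded. Lemma 2 bounds $\Omega$, and then (2), (4), (5), and A1 bound $\xi$ and $\dot\xi$. ∎

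Parts (a) and (b) give G1 and G2, the equation $y_3^{(4)}=\nu_3$ gives G3, and part (c) gives G4 under its stated conditions.

**Remark 2 (Relation to the statement in [1]).** Theorem 1 of [1] lists neither A2 nor a speed bound. Both hold for every solution confined to a compact subset of $\mathcal X$, where the continuity argument of [1] applies. A locally bounded state feedback $\nu_3$ is also bounded on such a set. Part (c) thus covers the claim of [1] whether it is read locally in time or locally in the state, and it does not assume that $\Omega$ is confined. Read as an all-time bound with no condition on the tangential motion, the claim is false (Section VI-B).

**Remark 3 (Bounded inputs).** Lemma 2 also covers every solution whose inputs are known to be bounded. Indeed, (1c) gives $\frac{d}{dt}\|J\Omega\|\le-k_\Omega\|J\Omega\|+\|\tau\|$, a variant of the energy estimate in [6]. Bounded inputs therefore bound $\Omega$ and $\dot\Omega$, and hence $\dot b_3$ and $\ddot b_3$. The hypothesis of Lemma 2 has the advantage that it can be checked from the outputs. In contrast, (1c) and (14) give

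$$\tau_1=(J_1+\delta)\,\Omega_2\Omega_3+J_1\big(k_\Omega\Omega_1-\langle\ddot b_3,b_2\rangle\big),$$

which contains the very rate $\Omega_3$ that is to be bounded.

## VI. Examples

Neither example is used in the proof above.

### A. A Horizontal Circle

The simulation in [1] uses $h_1=p_1^2+p_2^2-d_1^2$, $h_2=p_3-d_2$, and $h_3=d_1\operatorname{atan2}(p_2,p_1)$, with the law of Remark 1 and constant $v_d$. The error $(z^\perp,e_v)$ obeys a Hurwitz linear system, so it stays small if it starts small.

By (11) and (12), $F$ is a continuous function of this error and of the angle along the circle, and $F_3=mg$ at zero error. For small errors, therefore, $p$ stays in a compact tube around the circle, $v$ and $F$ are bounded, and $F_3\ge mg/2$. Since

$$|\cos\phi|\ge|\langle\nabla h_2,b_3\rangle|=F_3/\|F\|,$$

Assumption 1 holds, and Theorem 1(c) bounds $\Omega$. The maximal solution then stays in a compact subset of $\mathcal X$, so it exists for all time. This holds for every initial yaw angle and spin rate.

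### B. The Speed Bound Cannot Be Dropped

Fix any vehicle parameters and stabilizing gains. Take the vertical unit circle, with $h_1=p_2$, $h_2=(p_1^2+p_3^2-1)/2$, and $h_3=\operatorname{atan2}(p_1,p_3)$. Choose $a>\sqrt g$ and set

$$s(t)=at+t^2/2,\qquad p=\mathrm{col}(\sin s,0,\cos s),\qquad q=\mathrm{col}(\cos s,0,-\sin s).$$

Then

$$F=m(ge_3-q+\dot s^2p),\qquad \dot F=m(3\dot s\,p+\dot s^3q).$$

Put $u_t=\|F\|$ and $b_3=F/\|F\|$. Since $\nabla h_2=p$ on the circle,

$$u_t\ge m\big((a+t)^2-g\big)>0,\qquad \langle\nabla h_2,b_3\rangle\ge\frac{a^2-g}{a^2+g+1},\qquad \|\dot b_3\|\le\frac{\|\dot F\|}{\|F\|}=O(t). \tag{16}$$

We complete this motion to a closed-loop solution. Take $\phi\equiv0$ and define $\theta(t)$ by (2). For any $\psi(t)$, the body rates are then $\Omega=\mathrm{col}(\dot\theta\sin\psi,\dot\theta\cos\psi,\dot\psi)$. Equation (5) becomes

$$\ddot\psi=\alpha(t,\psi)\dot\psi+\gamma(t,\psi),$$

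where $\alpha$ and $\gamma$ are smooth and periodic in $\psi$. By Grönwall's inequality, this equation has a solution on $[0,\infty)$. Define $\tau$ by (1c). Then (3) holds because (5) does.

Along this solution, $y_1\equiv y_2\equiv0$ and $y_3^{(4)}\equiv0$. By the uniqueness in (6) and the invertibility of $\tilde A$, its inputs are those of the QSF with $\nu_3\equiv0$. The solution lies on $\mathcal X^*$, and it satisfies Assumption 1 by (16) and because $\cos\phi=|\det\mathrm dh|=1$. All four quantities that the proof in [1] requires to be bounded away from zero are so.

Suppose that $\xi$ and $\dot\xi$ were both bounded. Then $\Omega_3=\dot\psi$ would be bounded, and so would $\Omega_1$, by (4). Since $|\Omega_2|\le\|\dot b_3\|=O(t)$, equation (5) would give $u_t=O(t)$. This contradicts (16).

## VII. Conclusions

The stability theorem for the fault-tolerant QSF of [1] follows from the chain rule, Newton's law, and the scalar equation (15). On the regular domain, the path-following manifold is invariant and locally exponentially stable. Under Assumption 1, a bounded tangential input and a bounded path speed keep the internal motion bounded for all time, for every positive damping coefficient and every initial spin. The speed condition cannot be omitted, and the speed-tracking law of [1] satisfies it whenever the reference and its first three derivatives are bounded.
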